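# Asymptotic normality of copula-based covariances for arbitrary data under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasri and Rémillard found the limiting distribution of their copula-based covariances under independence or randomness, and along contiguous alternatives. They conjectured a central limit theorem under fixed alternatives, for unbounded scores and for time series. We prove such a theorem for smooth scores, covariances of any order and strongly mixing data, with no condition on the margins and no smoothness of the copula. The convergence is uniform in the law of the data. For the usual scores, we also find the necessary and sufficient condition on the scores and the mixing rate under which asymptotic normality holds for every stationary sequence.

## 1. Introduction

The coefficients of Spearman, van der Waerden and Savage are covariances between scores of ranks. By means of the multilinear copula, Nasri and Rémillard (2023) extended them to data with ties and to any number of components. They considered two situations: the non-serial case, with iid random vectors, and the serial case, with consecutive values of a stationary series. Building on Genest et al. (2019) and Nasri (2022), they showed that the statistics are jointly asymptotically Gaussian under the null hypothesis and along smooth contiguous alternatives.

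Under a fixed alternative they proved consistency. They gave a central limit theorem only for iid pairs, bounded scores and a differentiability condition on the copula. The serial case and the case of unbounded scores are left as conjectures at the end of their Section 3.

Several parts of this problem have been studied. For iid pairs with continuous margins, Ruymgaart et al. (1972) and Ruymgaart (1974) used the method of Chernoff and Savage (1958), with power bounds on the scores that stay strictly below the critical growth. Midranks of independent observations are considered in Ruymgaart (1980). Spearman's and Kendall's coefficients with ties are treated by Genest et al. (2014, 2017) for iid data and by Pohle et al. (2025) for time series. Harel and Puri (1990) studied serial rank statistics of mixing sequences. The closest result for unbounded scores appears to be Theorem 3.3 of Berghaus et al. (2017). It allows rougher scores than ours, but it is bivariate and requires continuous margins, geometric mixing, and bounds on the second derivatives of the copula.

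Our aim is to remove these restrictions on the data, and to work under the condition that Doukhan et al. (1994) showed to be optimal for ordinary sample means. We impose this condition on the product of the scores under the actual law of the data. Under the null hypothesis it reduces to finite variances, so for the usual scores the limit theorem of Nasri and Rémillard is a special case. We also prove a converse. For instance, the van der Waerden covariance of a pair is asymptotically Gaussian for all stationary sequences with mixing coefficients at most $\alpha_k$ if and only if $\sum_k\alpha_k\log^2(e/\alpha_k)<\infty$.

The statistics are defined in Section 2. The central limit theorem and its converse are stated in Section 3, and local alternatives are considered in Section 4. Auxiliary results and proofs are in Appendices A and B.

## 2. Multilinear copulas and associated covariances

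Let $(\mathbf X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ with arbitrary margins $F_1,\dots,F_d$. There are two settings.

- In the *vector case*, $F_{nj}$ is the empirical cdf of $X_{1j},\dots,X_{nj}$. The non-serial case corresponds to iid vectors.
- In the *serial case*, $X_{tj}=Y_{t+1-j}$ for a stationary series $(Y_t)$, and every $F_{nj}$ is the empirical cdf of $Y_1,\dots,Y_n$.

For a cdf $F$, set $\psi_F(x,v)=F(x-)+v\{F(x)-F(x-)\}$. Let the $V_{tj}$ be iid uniform on $(0,1)$ and independent of the data. Then $U_{tj}=\psi_{F_j}(X_{tj},V_{tj})$ is uniform, and the cdf $C^\maltese$ of $\mathbf U_t=(U_{t1},\dots,U_{td})$ is the multilinear copula.

Let $K_1,\dots,K_d$ be non-degenerate cdfs with means $\mu_j$. Define the centred scores and their averages over ties by
$$
J_j=K_j^{-1}-\mu_j,\qquad \mathcal J_{j,F}(x)=\int_0^1J_j\{\psi_F(x,v)\}\,dv .
$$
For $A\subset\{1,\dots,d\}$ with $|A|\ge2$, set $J_A(\mathbf u)=\prod_{j\in A}J_j(u_j)$. The statistic of Nasri and Rémillard (2023) and its population value are
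$$
\widehat\gamma_A=\frac1n\sum_{t=1}^n\prod_{j\in A}\mathcal J_{j,F_{nj}}(X_{tj}),\qquad \gamma_A=\int J_A\,dC^\maltese. \tag{1}
$$
In the serial case we keep their circular convention: in (1), and only there, $Y_t$ is replaced by $Y_{t+n}$ when $t\le0$.

Write $\langle u\rangle=\min(u,1-u)$.

**Assumption 1.** Each $J_j$ is twice continuously differentiable on $(0,1)$, and
$$
|J_j(u)|+\langle u\rangle|J_j'(u)|+\langle u\rangle^2|J_j''(u)|\le Q_j(u).
$$
The envelope $Q_j\ge1$ is continuous, square integrable, non-increasing on $(0,1/2]$ and non-decreasing on $[1/2,1)$. For $s\le1/2$, each of $Q_j(s)$ and $Q_j(1-s)$ has the form $s^{-a}L(s)$, where $L$ is slowly varying at $0$ and bounded away from $0$.

The *tail index* $a$ may depend on $j$ and on the tail. It necessarily lies in $[0,1/2)$. We call $Q_j$ *tight* if $Q_j\le c(1+|J_j|)$ for some constant $c$.

**Example 1.** A multiple of $1+|J_j-J_j(1/2)|$ is a tight envelope for the scores of Spearman, Blest, van der Waerden and Savage, where $K_j^{-1}(u)$ is respectively $u$, $u^2$, $\Phi^{-1}(u)$ and $-\log(1-u)$. The same holds for logistic scores, and for all Student and Pareto scores with finite variance.

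## 3. Asymptotic behaviour under fixed alternatives

Let $\alpha_{\mathbf X}(k)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(\mathbf X_t:t\le0)$ and $E'\in\sigma(\mathbf X_t:t\ge k)$. Fix a sequence $1=\alpha_0\ge\alpha_1\ge\cdots$ tending to $0$, and set
$$
\omega(s)=\operatorname{card}\{k\ge0:\alpha_k>s\},\qquad \|f\|_\omega^2=\int_0^1\omega f^2=\sum_{k\ge0}\int_0^{\alpha_k}f^2 .
$$
The tail quantile function of a random variable $W$ is $W^*(s)=\inf\{x\ge0:P(|W|>x)\le s\}$. Fix a family $\mathcal A$ of sets $A$, and put $Z_A=\prod_{j\in A}Q_j(U_{0j})$.

**Assumption 2.** The function $z\ge1$ is non-increasing on $(0,1)$, with $\|z\|_\omega<\infty$. The law of the data belongs to the class $\mathcal P$ of stationary laws such that $\alpha_{\mathbf X}(k)\le\alpha_k$ for $k\ge1$, and $Z_A^*\le z$ for $A\in\mathcal A$.

For a single law, this is the condition of Doukhan et al. (1994) for $Z_A$. To get a condition free of the law, set
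$$
q_j(s)=\max\{Q_j(s/2),Q_j(1-s/2)\},\qquad q_A=\prod_{j\in A}q_j .
$$
A union bound and regular variation give, for every law,
$$
Z_A^*(s)\le q_A(s/d)\le c\,q_A(s). \tag{2}
$$

Finally, define
$$
\phi_{Aj}(u)=\int\partial_jJ_A(\mathbf w)\{\mathbb I(u\le w_j)-w_j\}\,dC^\maltese(\mathbf w),
$$
$$
\xi_A(\mathbf X_t)=E\Big[J_A(\mathbf U_t)-\gamma_A+\sum_{j\in A}\phi_{Aj}(U_{tj})\,\Big|\,\mathbf X_t\Big]. \tag{3}
$$
Since $\int_0^1|\mathbb I(u\le w)-w|\,du\le2\langle w\rangle$, one has $\int_0^1|\phi_{Aj}|\le2EZ_A$. Hence $\xi_A(\mathbf X_t)$ is integrable and centred. The main result is proved in Appendices B.1 and B.2.

**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold in both the vector case and the serial case.*

*(a) For every $A\in\mathcal A$ and $x>0$,*
$$
\sup_{P\in\mathcal P}P\Big\{\Big|n^{1/2}(\widehat\gamma_A-\gamma_A)-n^{-1/2}\sum_{t=1}^n\xi_A(\mathbf X_t)\Big|>x\Big\}\longrightarrow0 .
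$$

*(b) Suppose also that one of the following conditions holds:*

- *(i) for some $c<\infty$ and $\theta<1$, $\omega(s/r)\le cr^\theta\omega(s)$ for all $r\ge1$ and $s\in(0,1)$;*
- *(ii) $\|q_A\|_\omega<\infty$ for every $A\in\mathcal A$.*

*Then the series $\Sigma_{AA'}=\sum_{k\in\mathbb Z}E\{\xi_A(\mathbf X_0)\xi_{A'}(\mathbf X_k)\}$ converge absolutely. The bounded Lipschitz distance between the law of $\{n^{1/2}(\widehat\gamma_A-\gamma_A)\}_{A\in\mathcal A}$ and $N(0,\Sigma)$ tends to $0$, uniformly over $\mathcal P$.*

The matrix $\Sigma$ may be singular. Under (ii), inequality (2) lets us take for $\mathcal P$ all stationary laws with $\alpha_{\mathbf X}(k)\le\alpha_k$.

Condition (i) holds for the usual mixing rates. Indeed, $\omega(s)$ is bounded for $m$-dependent data, of order $\log(e/s)$ for geometric rates, and of order $s^{-1/p}$ for the rate $k^{-p}$. Taking $z=\max_AZ_A^*$ gives the next result.

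**Corollary 1.** *Under Assumption 1, the variables $n^{1/2}(\widehat\gamma_A-\gamma_A)$, $A\in\mathcal A$, converge jointly to $N(0,\Sigma)$ in each of the following situations, the moment condition being required for all $A\in\mathcal A$:*

1. *the data are iid or $m$-dependent, and $EZ_A^2<\infty$;*
2. *the mixing rate is geometric, and $E(Z_A^2\log Z_A)<\infty$;*
3. *$\alpha_{\mathbf X}(k)=O(k^{-p})$ with $p>1$, and $\int_0^1s^{-1/p}Z_A^*(s)^2ds<\infty$.*

**Remark 1.** Under the null hypothesis of independence or randomness, $(\mathbf X_t)$ is $(d-1)$-dependent, $EZ_A^2=\prod_{j\in A}\int Q_j^2<\infty$, and $\phi_{Aj}=0$. For scores satisfying Assumption 1, we thus recover Corollary 1 of Nasri and Rémillard (2023). No further moment is needed for an iid or $m$-dependent alternative such that $C^\maltese$ has a bounded density.

### 3.1. Optimality of the conditions

Condition (ii) cannot be weakened if the conclusion is to hold for all laws. The proof is given in Appendix B.3.

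**Theorem 2.** *Suppose that Assumption 1 holds with tight envelopes, and that $\|q_A\|_\omega=\infty$. In the vector case, there is a stationary sequence with $\alpha_{\mathbf X}(k)\le\alpha_k$ for all $k\ge1$ such that $n^{1/2}(\widehat\gamma_A-c_n)$ is not bounded in probability, whatever the constants $c_n$. The same is true in the serial case if $\alpha_{3d}>0$.*

Combining the two theorems, we obtain an exact criterion.

**Corollary 2.** *Suppose that Assumption 1 holds with tight envelopes, and that $\alpha_{3d}>0$ in the serial case. Then $n^{1/2}(\widehat\gamma_A-\gamma_A)$ is asymptotically Gaussian for every stationary sequence with $\alpha_{\mathbf X}(k)\le\alpha_k$ if and only if*
$$
\sum_{k\ge0}\int_0^{\alpha_k}q_A^2(s)\,ds<\infty .
$$

**Example 2.** For the usual scores, the criterion reads as follows.

| Scores | Necessary and sufficient condition |
|---|---|
| Spearman, Blest | $\sum_k\alpha_k<\infty$ |
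| van der Waerden | $\sum_k\alpha_k\log^{\lvert A\rvert}(e/\alpha_k)<\infty$ |
| Savage, logistic | $\sum_k\alpha_k\log^{2\lvert A\rvert}(e/\alpha_k)<\infty$ |
| $K_j\equiv K$, iid vectors | $K$ has a finite moment of order $2\lvert A\rvert$ |

**Remark 2.** Away from the null hypothesis, moment conditions alone are not enough, so some regularity of the scores is needed. Take Blomqvist's scores, where $K_1=K_2$ is Bernoulli$(1/2)$, and let $X_{t1}=X_{t2}$ be iid Bernoulli$(1/2)$. If $p_n$ is the smaller of the two sample frequencies, then (1) gives $\widehat\gamma_A=p_n/\{4(1-p_n)\}$ and $\gamma_A=1/4$. Hence $n^{1/2}(\widehat\gamma_A-\gamma_A)$ converges in law to $-|N|/2$, with $N$ standard Gaussian.

## 4. Asymptotic behaviour along local alternatives

Since Theorem 1 is uniform, the law may change with $n$. The null hypothesis states that all the $X_{tj}$ are independent in the vector case, and that the $Y_t$ are independent in the serial case. In the serial case we assume here that every $A\in\mathcal A$ contains $1$. The next result is proved in Appendix B.4.

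**Corollary 3.** *Under the conditions of Theorem 1(b), let $P_n\in\mathcal P$ have margins that do not depend on $n$. Suppose that, for each $k$, the law of $(\mathbf X_0,\mathbf X_k)$ converges weakly to its law under the null hypothesis. Then the variables $n^{1/2}\{\widehat\gamma_A-\gamma_A(P_n)\}$, $A\in\mathcal A$, converge jointly to independent centred Gaussian variables with variances $\prod_{j\in A}\operatorname{var}\{\mathcal J_{j,F_j}(X_{0j})\}$.*

Neither contiguity nor a rate of convergence is required. For iid vectors and the scores in the first three rows of Example 2, the result applies to every sequence of copulas tending to the independence copula. This includes Gumbel's family, which does not meet the contiguity conditions of Nasri and Rémillard (2023).

## 5. Conclusion

For smooth scores, the copula-based covariances are asymptotically Gaussian under dependence, with arbitrary ties and possibly singular copulas. The condition that guarantees this for all laws is the classical one for sample means, applied to the product of the envelopes, and it is necessary when the envelopes are tight. Discontinuous scores are not covered. By Remark 2, a theory including them would have to allow non-Gaussian limits.

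## Appendix A. Auxiliary results

The constants implied by $\lesssim$ and $\asymp$ never depend on $n$ or on $P\in\mathcal P$. We use the Hardy–Littlewood inequality $E|WW'|\le\int_0^1W^*W'^*$. We also use the inequality of Rio (1993): if the strong mixing coefficient between $\sigma(W)$ and $\sigma(W')$ is at most $\alpha$, then
$$
|\operatorname{cov}(W,W')|\le4\int_0^\alpha W^*W'^* . \tag{4}
$$

**Lemma 1.** *Under Assumption 1:*

*(a) If $u$ and $u'$ are on the same side of $1/2$, and $a$ is the index of that tail, then $Q_j(u')\lesssim Q_j(u)\max(1,\langle u\rangle/\langle u'\rangle)^{a+\eta}$ for each fixed $\eta>0$.*

*(b) If $|u'-u|\le\langle u\rangle/2$, then $Q_j(u')\asymp Q_j(u)$.*

*(c) The mean of $Q_j$ over an interval $I\subset[0,1]$ with midpoint $m\in(0,1)$ is $\asymp Q_j(m)$.*

*Proof.* Part (a) follows from monotonicity when $\langle u'\rangle\ge\langle u\rangle$. Otherwise it is Potter's bound (Bingham et al., 1987, Theorem 1.5.6). Part (b) follows from (a) if $\langle u\rangle\le1/4$, and from continuity otherwise.

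For (c), note that $|I|\le2\langle m\rangle$. Applying (b) on the middle half of $I$ gives the lower bound. If $|I|\le\langle m\rangle$, then (b) also gives the upper bound. Otherwise, assuming by symmetry that $m\le1/2$, the mean is at most $m^{-1}\int_0^{2m}Q_j$. This is $\lesssim Q_j(m)$ by (a) if $m\le1/4$, and it is bounded if $m>1/4$. ∎

Let $n\ge2d$ and $T=\{d,\dots,n\}$. For $t\in T$, set $\widehat U_{tj}=\psi_{F_{nj}}(X_{tj},V_{tj})$. Let $E_V$ denote expectation given the whole data sequence, and write
$$
\mathbb P_nf(\mathbf U,\widehat{\mathbf U})=|T|^{-1}\sum_{t\in T}E_Vf(\mathbf U_t,\widehat{\mathbf U}_t),\qquad \nu_nf=\mathbb P_nf(\mathbf U)-Ef(\mathbf U_0).
$$
Given the data, let $X'\sim F_{nj}$ and let $V'$ be an independent uniform variable. Since $\psi_{F_{nj}}(X',V')$ is uniform,
$$
\mathbb P_nf(\widehat U_j)\le2\int_0^1f,\qquad f\ge0. \tag{5}
$$

Let $G_{nj}$ be the conditional cdf of $\psi_{F_j}(X',V')$. Set $e_j(u)=G_{nj}(u)-u$, and let $e_j(I)$ be the corresponding signed measure of an interval $I$. In both settings, $G_{nj}(u)$ is the average of $E_V\mathbb I(U_{tj}\le u)$ over $n$ consecutive indices $t$. In particular, $E|e_j(u)|\le2\langle u\rangle$. Moreover,
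$$
G_{nj}(u-)\le\psi_{F_{nj}}(x,v)\le G_{nj}(u)\qquad\text{if }u=\psi_{F_j}(x,v). \tag{6}
$$
Indeed, by considering $y<x$, $y=x$ and $y>x$, one sees that $\mathbb I(y<x)+v\mathbb I(y=x)$ lies between $P\{\psi_{F_j}(y,V')<u\}$ and $P\{\psi_{F_j}(y,V')\le u\}$. Integrating with respect to $dF_{nj}(y)$ gives (6).

The next two lemmas use random signs and dyadic intervals. This device comes from the maximal inequality for the empirical cdf in Rio (2017, Chapter 7). Extend $\omega$ and $z$ by $0$ on $[1,\infty)$, and set
$$
\Omega(s)=\int_0^s\omega,\qquad \tau^2(s)=\int_0^s\omega z^2,\qquad \varepsilon(s)=\frac1s\Big\{\frac{\Omega(s)}n\Big\}^{1/2}.
$$

**Lemma 2.** *For finitely many disjoint Borel sets $B_i$,*
$$
\sum_iE\{\nu_n(f\mathbb I_{B_i})\}^2\le16\,\|f(\mathbf U_0)^*\|_\omega^2/n .
$$
*For finitely many disjoint intervals $I\subset[0,1]$ of total length $s$, $\sum_IE\,e_j(I)^2\le16s^2\varepsilon^2(s)$.*

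*Proof.* Adjoining the independent variables $V_{tj}$ does not increase the mixing coefficients. By (4), the variance of a sum of $m$ distinct terms $f(\mathbf U_t)$ is at most $8m\|f(\mathbf U_0)^*\|_\omega^2$. Applying $E_V$ can only reduce it.

Use this bound for $f\sum_i\sigma_i\mathbb I_{B_i}$, whose absolute value is at most $|f|$, and average over independent symmetric signs $\sigma_i$. The cross terms vanish, and $|T|\ge n/2$. This proves the first bound. The second follows in the same way, with $f$ the indicator that $u_j$ belongs to the union of the intervals. ∎

Since $\Omega(s)/s$ is non-increasing, there is a unique $u_n$ with $\varepsilon(u_n)=1$, that is, $\Omega(u_n)=nu_n^2$. We have $u_n\to0$. We take $n$ so large that $u_n<1$, and then $nu_n\ge1$ because $\omega\ge1$ on $(0,1)$. Put
$$
s_k=2^ku_n,\qquad \varepsilon_k=\varepsilon(s_k)\le2^{-k/2},\qquad k\ge0 .
$$
The function $\tau$ is bounded and $\tau(0+)=0$. By dominated convergence, for every $\kappa>0$,
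$$
\sum_{k\ge0}\tau(s_k)\varepsilon_k^\kappa\longrightarrow0\qquad(n\to\infty). \tag{7}
$$

As $\omega$ and $z^2$ are both non-increasing, Chebyshev's integral inequality gives $\int_0^sz^2\le s\tau^2(s)/\Omega(s)$. Also $\int_0^{cs}z^2\le c\int_0^sz^2$ for $c\ge1$. Hence, for any event $B$ with $P(B)\le cs$,
$$
E(Z_A^2\mathbb I_B)\le\frac{c\,s\,\tau^2(s)}{\Omega(s)},\qquad n^{1/2}E(Z_A\mathbb I_B)\le\frac{c\,\tau(s)}{\varepsilon(s)}. \tag{8}
$$
The second bound follows from the first by the Cauchy–Schwarz inequality.

Fix $A$, write $Q(\mathbf u)=\prod_{j\in A}Q_j(u_j)$, and define
$$
D_j(s)=\sup\{|w-u|:\ 0<\langle u\rangle\le s,\ G_{nj}(u-)\le w\le G_{nj}(u)\},
$$
$$
\Delta_j(g)=\mathbb P_n\{g(\mathbf U)(\widehat U_j-U_j)\}-\int g(\mathbf u)e_j(u_j)\,dC^\maltese(\mathbf u).
$$

**Lemma 3.** *Let $u_n\le s\le1$ and $\varepsilon=\varepsilon(s)$. Then:*

*(a) $ED_j(s)\lesssim s\varepsilon\log(2/\varepsilon)$.*

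*(b) If $|g(\mathbf u)|\le s^{-1}Q(\mathbf u)\mathbb I(\langle u_j\rangle\le s)$, then $n^{1/2}E|\Delta_j(g)|\lesssim\tau(s)\,\varepsilon\log(2/\varepsilon)$.*

*Proof.* The two tails are symmetric, so we restrict $u$, and the support of $g$ in the variable $u_j$, to $(0,s]$.

Let $N\ge0$ be the least integer with $2^{-N}\le\varepsilon^2$, and set $h=s2^{-N}$. Let $\mathcal D_l$ be the partition of $(0,s]$ into $2^l$ equal intervals, closed on the right. For $l\ge1$, let $\mathcal R_l\subset\mathcal D_l$ consist of the right halves of the intervals of $\mathcal D_{l-1}$. For $I\in\mathcal R_l$, denote by $I'$ the corresponding left half.

For $u\in(0,s]$, let $I_u\in\mathcal D_N$ contain $u$, and let $u^\circ$ be its left endpoint. For every $w\in[G_{nj}(u-),G_{nj}(u)]$,
$$
e_j(u^\circ)=\sum_{l=1}^N\sum_{I\in\mathcal R_l}\mathbb I_I(u)e_j(I'),\qquad |w-u-e_j(u^\circ)|\le|e_j(I_u)|+h. \tag{9}
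$$
The inequality holds because $0\le w-G_{nj}(u^\circ)\le e_j(I_u)+h$ and $0\le u-u^\circ\le h$.

By Lemma 2, $E\max_{I\in\mathcal D_l}|e_j(I)|\le4s\varepsilon$. So the supremum in (a) has mean at most $4(N+1)s\varepsilon+h$, which proves (a).

For (b), put $g_I=g\,\mathbb I(u_j\in I)$ and $\tau=\tau(s)$. Note that $\|g(\mathbf U_0)^*\|_\omega\le\tau/s$. By (6) and (9),
$$
|\Delta_j(g)|\le\sum_{l=1}^N\sum_{I\in\mathcal R_l}|\nu_ng_I|\,|e_j(I')|+\sum_{I\in\mathcal D_N}\big\{\big|\nu_n|g_I|\big|+2E|g_I(\mathbf U_0)|\big\}\{|e_j(I)|+h\}.
$$
By Lemma 2 and the Cauchy–Schwarz inequality, the double sum has mean at most $16N\tau\varepsilon n^{-1/2}$. For the last sum, Lemma 2 gives
$$
\sum_IE(\nu_n|g_I|)^2\le\frac{16\tau^2}{ns^2},\qquad \sum_IE\{|e_j(I)|+h\}^2\le32s^2\varepsilon^2+2sh\le34s^2\varepsilon^2,
$$
while (8) gives
$$
\sum_I\{E|g_I(\mathbf U_0)|\}^2\le h\,Eg^2(\mathbf U_0)\le s\varepsilon^2\,\frac{\tau^2}{s\,\Omega(s)}=\frac{\tau^2}{ns^2}.
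$$
By the Cauchy–Schwarz inequality again, the last sum has mean $\lesssim\tau\varepsilon n^{-1/2}$. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 1(a)

We drop the subscript $A$, let $j$ range over $A$, and write $Z_t=Q(\mathbf U_t)$. All bounds are uniform over $\mathcal P$.

*Step 1: comparison of $\widehat U$ and $U$.* Let $k(u)$ be the least $k\ge0$ with $\langle u\rangle\le s_k$. Then $s_{k(u)}\le1$ and $s_{k(u)}\le2\max(\langle u\rangle,u_n)$. Set
$$
\Lambda_n=\max_j\ \max_{k:\,s_k\le1}\frac{D_j(s_k)}{s_k\varepsilon_k^{2/3}} .
$$
By Lemma 3(a), $E\Lambda_n\lesssim\sum_k\varepsilon_k^{1/3}\log(2/\varepsilon_k)\lesssim1$. It is therefore enough to prove the result on the event $\mathcal E=\{\Lambda_n\le\lambda\}$, for each fixed $\lambda\ge1$. From now on, constants may depend on $\lambda$.

Put $\delta=32\lambda^3u_n$, and assume $\delta\le1/4$. On $\mathcal E$, (6) gives, for every value of $V_{tj}\in(0,1)$ and with $k=k(U_{tj})$,
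$$
|\widehat U_{tj}-U_{tj}|\le\lambda s_k\varepsilon_k^{2/3}\le\lambda s_k^{2/3}u_n^{1/3}\le\tfrac12\max(\langle U_{tj}\rangle,\delta). \tag{10}
$$
Denote by $M_{tj}$ and $\widehat M_{tj}$ the values of $U_{tj}$ and $\widehat U_{tj}$ at $V_{tj}=1/2$. They depend on the data only, and they also satisfy (10).

*Step 2: decomposition.* Let $B=\{\mathbf u:\min_j\langle u_j\rangle<\delta\}$. Inside $\mathbb P_n$ and $E_V$, indicators are evaluated at $\mathbf U$. Fubini's theorem gives $\int\phi_j\,dG_{nj}=\int\partial_jJ(\mathbf u)e_j(u_j)\,dC^\maltese$. We thus have a decomposition of Chernoff–Savage type,
$$
\mathbb P_nJ(\widehat{\mathbf U})-\gamma=\nu_nJ+\sum_j\int\phi_j\,dG_{nj}+R_1+R_2+R_3+R_4, \tag{11}
$$
where
$$
\begin{aligned}
R_1&=\mathbb P_n\big[\{J(\widehat{\mathbf U})-J(\mathbf U)-\nabla J(\mathbf U)^\top(\widehat{\mathbf U}-\mathbf U)\}\mathbb I_{B^c}\big],\\
R_2&=\sum_j\Delta_j(\mathbb I_{B^c}\,\partial_jJ),\\
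R_3&=-\mathbb P_n\{J(\mathbf U)\mathbb I_B\}-\sum_j\int_B\partial_jJ(\mathbf u)e_j(u_j)\,dC^\maltese,\\
R_4&=\mathbb P_n\{J(\widehat{\mathbf U})\mathbb I_B\}.
\end{aligned}
$$

*Step 3: the first three remainders.* By Assumption 1, $|\partial_jJ|\le Q/\langle u_j\rangle$ and $|\partial_i\partial_jJ|\le Q/(\langle u_i\rangle\langle u_j\rangle)$. On $\mathcal E$, Taylor's formula, (10) and Lemma 1(b) bound the integrand of $R_1$ in absolute value by a constant times $Q(\mathbf U)\sum_j\varepsilon_{k(U_j)}^{4/3}$. By (8) and (7),
$$
n^{1/2}E(|R_1|\mathbb I_{\mathcal E})\lesssim\sum_k\tau(s_k)\varepsilon_k^{1/3}\longrightarrow0 .
$$

Next, split $\mathbb I_{B^c}\partial_jJ$ according to the value of $k(u_j)$. The $k$th piece is bounded by $2s_k^{-1}Q\,\mathbb I(\langle u_j\rangle\le s_k)$. Lemma 3(b) and (7) give
$$
n^{1/2}E|R_2|\lesssim\sum_k\tau(s_k)\varepsilon_k^{1/2}\longrightarrow0 .
$$

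Finally, $E|e_j(u)|\le2\langle u\rangle$ and $P(\mathbf U_0\in B)\lesssim u_n$. So (8) gives
$$
n^{1/2}E|R_3|\lesssim n^{1/2}E\{Z_0\mathbb I(\mathbf U_0\in B)\}\lesssim\tau(u_n)\longrightarrow0 .
$$

*Step 4: simultaneous extremes.* Near the boundary, $\langle\widehat U_{tj}\rangle$ can be much smaller than $\langle U_{tj}\rangle$, in several coordinates at once. We first limit the sets of coordinates in which this can happen.

Let $S_t=\{j:\langle M_{tj}\rangle<\delta\}$. For $j\in S_t$, let $a_{tj}$ be the index of the tail of $Q_j$ containing $M_{tj}$. The event
$$
\mathcal E'=\Big\{\sum_{j\in S_t}a_{tj}<\tfrac12\ \text{ for all }t\in T\Big\}
$$
depends on the data only. We claim that $P(\mathcal E')\to1$.

If $j\in S_t$, then $U_{tj}$ lies in the same tail as $M_{tj}$, and $\langle U_{tj}\rangle<2\delta$. The slowly varying factors are bounded below. Hence, if $\mathcal E'$ fails at $t$, then $Z_t>c\,u_n^{-1/2}$ for some constant $c>0$. Let $p$ be the probability of this last event. Since $z\ge c\,u_n^{-1/2}$ on $(0,p)$,
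$$
\frac{c^2\min(p,u_n)}{u_n}\le\int_0^{u_n}z^2\le\frac{\tau^2(u_n)}{nu_n}.
$$
Thus $\min(np,nu_n)\to0$. As $nu_n\ge1$, we get $np\to0$, and the claim follows from a union bound.

*Step 5: the last remainder.* There are finitely many sums of tail indices over distinct coordinates. We can therefore choose $\eta>0$ and $b<1/2$ so that every such sum which is less than $1/2$ is at most $b-d\eta$. Set
$$
\rho(\mathbf u)=\max_j\max(1,\delta/\langle u_j\rangle),\qquad B'=\{\mathbf u:\min_j\langle u_j\rangle<2\delta\}.
$$
We show that on $\mathcal E\cap\mathcal E'$, for all $t\in T$,
$$
E_V\{Q(\widehat{\mathbf U}_t)\mathbb I_B\}\lesssim E_V\{Z_t\,\rho^b(\widehat{\mathbf U}_t)\mathbb I_{B'}\}. \tag{12}
$$

Suppose first that $S_t\ne\emptyset$, so that $\mathbf U_t\in B'$ for all values of $\mathbf V_t$. By Lemma 1(c), the left side of (12) is $\lesssim Q(\widehat{\mathbf M}_t)$. Use (10) with Lemma 1(b) for $j\notin S_t$, and with Lemma 1(a) for $j\in S_t$. This gives
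$$
Q(\widehat{\mathbf M}_t)\lesssim Q(\mathbf M_t)\,\rho^b(\widehat{\mathbf M}_t).
$$
When $\mathbf V_t\in[1/4,3/4]^d$, we have $|U_{tj}-M_{tj}|\le\langle M_{tj}\rangle/2$ and $|\widehat U_{tj}-\widehat M_{tj}|\le\langle\widehat M_{tj}\rangle/2$. On this set of probability $2^{-d}$, therefore, $Z_t\rho^b(\widehat{\mathbf U}_t)\asymp Q(\mathbf M_t)\rho^b(\widehat{\mathbf M}_t)$. This proves (12) in the first case.

Suppose now that $S_t=\emptyset$. By (10) and Lemma 1(b)–(c), $E_VQ_j(\widehat U_{tj})\asymp E_VQ_j(U_{tj})$ for every $j$. On $\{\langle U_{ti}\rangle<\delta\}$, (10) and Lemma 1(a) give
$$
Q_i(\widehat U_{ti})\lesssim Q_i(U_{ti})\max(1,\delta/\langle\widehat U_{ti}\rangle)^b .
$$
Bound $\mathbb I_B$ by $\sum_i\mathbb I(\langle U_{ti}\rangle<\delta)$, and factorise each expectation using the independence of the $V_{tj}$. This proves (12) in the second case.

Since $2b<1$, (5) yields
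$$
E\,\mathbb P_n\{\rho^{2b}(\widehat{\mathbf U})\mathbb I_{B'}\}\le P(\mathbf U_0\in B')+4d\int_0^\delta(\delta/u)^{2b}du\lesssim u_n .
$$
By (8), $E\{Z_0^2\mathbb I(\mathbf U_0\in B')\}\lesssim\tau^2(u_n)/(nu_n)$. Then (12) and the Cauchy–Schwarz inequality give
$$
n^{1/2}E(|R_4|\mathbb I_{\mathcal E\cap\mathcal E'})\lesssim\tau(u_n)\longrightarrow0 .
$$

*Step 6: end effects.* The statistic $\widehat\gamma$ equals $(|T|/n)\,\mathbb P_nJ(\widehat{\mathbf U})$ plus $n^{-1}$ times the $d-1$ products in (1) with $t<d$. The latter include all products affected by the circular convention.

Each of their factors is evaluated at an observation $X\sim F_j$. By Lemma 1(c), its absolute value is $\lesssim Q_j(\widehat M)$, where $\widehat M=\psi_{F_{nj}}(X,1/2)$. Put $M=\psi_{F_j}(X,1/2)$. We have $\langle M\rangle\ge\delta$ with probability at least $1-4\delta$, and in that case $Q_j(\widehat M)\lesssim Q_j(M)$ on $\mathcal E$, as in (10). Since $EQ_j(M)\lesssim\int Q_j$, these products are $O_P(1)$.

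Lastly, $J(\mathbf U_0)$ and $\phi_j(U_{0j})$ are bounded in $L^1$. So the linear terms of (11) are $O_P(1)$, and they differ from $n^{-1}\sum_{t=1}^n\xi(\mathbf X_t)$ by $O_P(n^{-1})$. Together with Steps 3–5, this proves (a). ∎

### B.2. Proof of Theorem 1(b)

*Step 1: a common envelope.* Let $f\ge0$ be non-increasing and equal to $0$ on $[1,\infty)$. A change of variables gives
$$
\|f(r\,\cdot)\|_\omega\le r^{-1/2}\|f\|_\omega,\qquad 0<r\le1. \tag{13}
$$
Put $Hf(s)=s^{-1}\int_0^sf=\int_0^1f(rs)\,dr$. Minkowski's inequality then gives Hardy's inequality $\|Hf\|_\omega\le2\|f\|_\omega$.

Since $|\mathbb I(u\le w)-w|\le\langle w\rangle+\mathbb I(\langle w\rangle\ge\langle u\rangle)$, we have
$$
|\phi_{Aj}(u)|\le EZ_A+\Gamma(\langle u\rangle),\qquad \Gamma(s)=E\{|\partial_jJ_A(\mathbf U_0)|\,\mathbb I(\langle U_{0j}\rangle\ge s)\}.
$$

Assume (i). The Hardy–Littlewood inequality gives
$$
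\Gamma(s)\le\int_0^1z(x)\min(1/s,2/x)\,dx\le Hz(s)+2\int_1^\infty z(rs)\,\frac{dr}r .
$$
By (i), $\|z(r\,\cdot)\|_\omega\lesssim r^{(\theta-1)/2}$ for $r\ge1$. The right side therefore has finite norm.

Assume (ii). Let $W=\prod_{i\in A\setminus\{j\}}Q_i(U_{0i})$. As in (2), $W^*\le w$, where $w=c\prod_{i\in A\setminus\{j\}}q_i$. Split the expectation according to whether $W\le w(s)$, and recall that $J_j'\ge0$. We get
$$
\Gamma(s)\le w(s)\{J_j(1-s)-J_j(s)\}+\frac{q_j(s)}s\int_0^sw\lesssim Hq_A(s).
$$

In both cases there is a non-increasing function $z_1$, not depending on $P$, such that
$$
|\phi_{Aj}(u)|\le z_1(\langle u\rangle),\qquad\|z_1\|_\omega<\infty. \tag{14}
$$
Now $(W_1+\dots+W_m)^*(s)\le\sum_iW_i^*(s/m)$. Also, a conditional expectation of $W$ has tail quantile function at most $HW^*$, because $\int_0^sW^*$ is the supremum of $E(|W|\chi)$ over $0\le\chi\le1$ with $E\chi\le s$. By (3), (13) and (14), there is thus a non-increasing function $z_2$, not depending on $P$, such that
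$$
\xi_A(\mathbf X_0)^*\le z_2,\qquad\|z_2\|_\omega<\infty. \tag{15}
$$
By (4), the $k$th term of $\Sigma_{AA'}$ is at most $4\int_0^{\alpha_{|k|}}z_2^2$ in absolute value. The series therefore converge absolutely and uniformly over $\mathcal P$.

*Step 2: the Gaussian limit.* The matrices $\Sigma$ are bounded. By part (a), a subsequence argument and the Cramér–Wold device, it suffices to treat $n^{-1/2}\sum_tW_t$ along an arbitrary sequence $P_n\in\mathcal P$, where $W_t$ is a fixed linear combination of the $\xi_A(\mathbf X_t)$.

By (15) and (4), the variance of $n^{-1/2}\sum_tW_t\mathbb I(|W_t|>x)$ tends to $0$ as $x\to\infty$, uniformly in $n$ and $P$. We may thus assume that the $W_t$ are uniformly bounded and centred. It remains to check that the blocking argument of Ibragimov (1962) is uniform.

The sequence $\alpha_k$ is monotone and summable, so $k\alpha_k\to0$. Take blocks of length $m=\lfloor n^{1/2}\rfloor$, separated by gaps of length $m'=o(m)$ chosen so that $m\alpha_{m'}\to0$. By (4), the gaps and the final incomplete block contribute a variance $O(m'/m+m/n)$.

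Replacing the block sums by independent copies changes the characteristic function by $O(m\alpha_{m'})$, by successive applications of (4). For a block sum $S$, $\operatorname{var}(S)/m$ differs from the long-run variance by $o(1)$. Expanding $S^4$, ordering the four indices and applying (4) at the largest gap gives
$$
ES^4\lesssim m^2+m\sum_{k<m}(k+1)^2\alpha_k=o(m^3).
$$
Hence $(n/m)\,n^{-2}ES^4\to0$, and Lyapunov's theorem completes the proof. ∎

### B.3. Proof of Theorem 2

We superpose independent sparse processes, in the spirit of the counterexamples of Bradley (1997) for partial sums. Random marks will prevent the terms $\phi_{Aj}$ from cancelling the variance.

For a sign $\sigma_j$, let $u_{jk}=2^{-k}$ if $\sigma_j=-1$, and $u_{jk}=1-2^{-k}$ if $\sigma_j=1$. Since $\|q_A\|_\omega=\infty$, monotonicity and Lemma 1 allow us to choose the signs so that
$$
\sum_kw_k=\infty,\qquad w_k=2^{-k}\omega(2^{-k})\prod_{j\in A}Q_j^2(u_{jk}).
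$$

*Step 1: construction.* Given marks $\beta_j\in\{0,1\}$, $j\in A$, a *word* of level $k$ is defined as follows.

- In the vector case, it is a single vector, with coordinate $\sigma_jk\beta_j$ for $j\in A$ and $0$ otherwise. Set $r_k=\ell_k=\omega(2^{-k})$.
- In the serial case, it is a string of $2d$ numbers, with $\sigma_jk\beta_j$ in position $d+1-j$ for $j\in A$ and $0$ elsewhere. Set $r_k=\lfloor\omega(2^{-k})/(3d)\rfloor$ and $\ell_k=2dr_k$.

Let $k_0$ be large. For $k\ge k_0$ we have $r_k\ge1$ and $r_k\asymp\omega(2^{-k})$. In the serial case this uses $\alpha_{3d}>0$.

A *burst* of level $k$ consists of $r_k$ copies of one word, with independent Bernoulli$(1/2)$ marks, and it lasts $\ell_k$ time units. Fix a set of levels $\mathcal L\subset\{k_0,k_0+1,\dots\}$. Independently for all $k\in\mathcal L$ and $t\in\mathbb Z$, start a burst of level $k$ at time $t$ with probability $2^{-k}/(8\ell_k)$.

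Almost surely, finitely many bursts are active at any time. The observation is read from the active burst of highest level, the most recent one in case of a tie. It is $0$ if no burst is active. This defines a stationary sequence.

A burst of level $k$ affects at most $\min\{2\ell_k,\omega(2^{-k})\}$ consecutive vectors $\mathbf X_t$, beginning at its starting time. Moreover, $\omega(2^{-k})>m$ if and only if $2^{-k}<\alpha_m$. So bursts started at times $t\le0$ affect $(\mathbf X_t)_{t\ge m}$ with probability at most
$$
\sum_{k:\,2^{-k}<\alpha_m}2^{-k}/4\le\alpha_m/2 .
$$
The other bursts are independent of $(\mathbf X_t)_{t\le0}$. Hence $\alpha_{\mathbf X}(m)\le\alpha_m$.

*Step 2: finitely many levels.* If $\mathcal L$ is finite, the sequence is finitely dependent and takes finitely many values. Then $C^\maltese$ has a bounded density, and Corollary 1 applies. We show that its asymptotic variance satisfies
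$$
\Sigma_{AA}\gtrsim\sum_{k\in\mathcal L}w_k, \tag{16}
$$
with a constant that does not depend on $\mathcal L$.

Let $k\in\mathcal L$. Since $P(|X_{0j}|\ge k)\le2^{-k}$, we have $\sigma_j\mathcal J_{j,F_j}(\sigma_jk)\ge\sigma_jJ_j(u_{jk})$. The right side increases with $k$ to a positive, possibly infinite, limit. On the other hand, $\mathcal J_{j,F_j}(0)$ is the mean of $J_j$ over an interval containing $[2^{-k_0},1-2^{-k_0}]$, so it is uniformly small when $k_0$ is large. By tightness of the envelopes,
$$
\kappa_k=\prod_{j\in A}\tfrac12\{\mathcal J_{j,F_j}(\sigma_jk)-\mathcal J_{j,F_j}(0)\}\qquad\text{satisfies}\qquad|\kappa_k|\gtrsim\prod_{j\in A}Q_j(u_{jk}).
$$

Call a burst *clear* if it overlaps no other burst of the same or a higher level. Since $\ell_k$ is non-decreasing, a given burst of level $k$ is clear with probability at least $1-\sum_{l\ge k}2^{-l}/4\ge1/2$.

Condition on the starting times and levels of all bursts. The variables $\chi=\prod_{j\in A}(2\beta_j-1)$, one for each burst, are then orthonormal. Consider a clear burst of level $k$ contained in $\{1,\dots,n\}$. The conditional mean of $\chi\,\xi_A(\mathbf X_t)$ vanishes unless $(X_{tj})_{j\in A}$ involves all the marks of this burst.

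This happens for exactly one $t$ in each copy of the word, and then $X_{tj}=\sigma_jk\beta_j$ for $j\in A$. In the serial case, the reason is that marks in different copies are more than $d$ positions apart. For such a $t$, the conditional mean equals $\kappa_k$. Indeed, each term of (3) other than $J_A$ depends on at most one mark, and $|A|\ge2$.

Bessel's inequality now gives, for large $n$,
$$
E\Big\{\sum_{t=1}^n\xi_A(\mathbf X_t)\Big\}^2\ge\sum_{k\in\mathcal L}(n-\ell_k)\frac{2^{-k}}{16\ell_k}\,r_k^2\kappa_k^2 .
$$
Dividing by $n$ and letting $n\to\infty$ proves (16).

*Step 3: infinitely many levels.* We choose finite sets $\mathcal L_1\subset\mathcal L_2\subset\cdots$ and integers $n_1<n_2<\cdots$ recursively. By (16) and $\sum w_k=\infty$, we can choose $\mathcal L_i$ so that $\Sigma_{AA}\ge i^4$, adding only levels above any prescribed bound. By asymptotic normality, there is then $n_i>n_{i-1}$ such that, for the sequence built on $\mathcal L_i$,
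$$
\sup_xP\big(|n_i^{1/2}\widehat\gamma_A-x|\le i\big)\le1/i ,
$$
where $\widehat\gamma_A$ is computed from $n_i$ observations. We require all levels added afterwards to exceed an integer $k_i$ with $n_i2^{-k_i}\le1/i$. These levels alter the first $n_i$ observations with probability at most $1/i$.

For the sequence built on $\bigcup_i\mathcal L_i$, the last supremum is therefore at most $2/i$ for every $i$. No centring can make $n^{1/2}\widehat\gamma_A$ bounded in probability. ∎

### B.4. Proof of Corollary 3

By Theorem 1(b), it suffices to find the limit of $\Sigma$. The margins are fixed, so Borel functions of single coordinates can be approximated in probability by continuous functions, uniformly in $n$. The assumed weak convergence thus carries over to such functions. In particular, the law of $\mathbf U_0$ converges weakly to the uniform law on $(0,1)^d$.

For fixed $u$, the integrand defining $\phi_{Aj}(u)$ is almost everywhere continuous. It is bounded by a multiple of $Q$, and $Z_A^*\le z$, so it is uniformly integrable. Since $|A|\ge2$ and $\int J_i=0$, it follows that $\phi_{Aj}(u)\to0$. By (14), the convergence also holds in $L^2(0,1)$. In the same way, $\gamma_A(P_n)\to0$.

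By (15), the products $\xi_A(\mathbf X_0)\xi_{A'}(\mathbf X_k)$ are uniformly integrable, and the series defining $\Sigma$ converge uniformly. Hence
$$
\Sigma_{AA'}\longrightarrow\sum_{k\in\mathbb Z}E\Big\{\prod_{j\in A}\mathcal J_{j,F_j}(X_{0j})\prod_{j\in A'}\mathcal J_{j,F_j}(X_{kj})\Big\},
$$
where the expectations are taken under the null hypothesis. All factors are centred, so a term vanishes unless the two products involve the same variables. This forces $k=0$ and $A=A'$; in the serial case we use $1\in A\cap A'$. The remaining term is the stated variance. ∎

## References

Berghaus, B., Bücher, A., and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli*, 23:743–772.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bradley, R. C. (1997). On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.*, 10:507–555.

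Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 29:972–994.

Doukhan, P., Massart, P., and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 30:63–82.

Genest, C., Nešlehová, J. G., and Rémillard, B. (2014). On the empirical multilinear copula process for count data. *Bernoulli*, 20:1344–1371.

Genest, C., Nešlehová, J. G., and Rémillard, B. (2017). Asymptotic behavior of the empirical multilinear copula process under broad conditions. *J. Multivariate Anal.*, 159:82–110.

Genest, C., Nešlehová, J. G., Rémillard, B., and Murphy, O. A. (2019). Testing for independence in arbitrary distributions. *Biometrika*, 106:47–68.

Harel, M. and Puri, M. L. (1990). Weak convergence of serial rank statistics under dependence with applications in time series and Markov processes. *Ann. Probab.*, 18:1361–1387.

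Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.*, 7:349–382.

Nasri, B. R. (2022). Tests of serial dependence for multivariate time series with arbitrary distributions. *J. Multivariate Anal.*, 192.

Nasri, B. R. and Rémillard, B. N. (2023). Tests of independence and randomness for arbitrary data using copula-based covariances. arXiv:2301.13259.

Pohle, M.-O., Wermuth, J.-L., and Weiß, C. H. (2025). Asymptotic inference for rank correlations. arXiv:2512.14609.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 29:587–597.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Ruymgaart, F. H. (1974). Asymptotic normality of nonparametric tests for independence. *Ann. Statist.*, 2:892–910.

Ruymgaart, F. H. (1980). A unified approach to the asymptotic distribution theory of certain midrank statistics. In *Statistique non paramétrique asymptotique*, Lecture Notes in Math. 821. Springer.

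Ruymgaart, F. H., Shorack, G. R., and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. *Ann. Math. Statist.*, 43:1122–1135.
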